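# From Generalized to Discrete Clusterings of Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drineas, Frieze, Kannan, Vempala, and Vinay (2004) relax $k$-means clustering to the problem of finding a best $k$-dimensional subspace, and read the solution as a "generalized clustering" of a graph. We ask how many ordinary clusters it takes to match $k$ generalized ones. For real matrices no number suffices. For adjacency matrices of directed graphs we show that the answer is exactly $2^k$. With fewer clusters the ratio of the two costs is unbounded. With $K\ge 2^k$ clusters its worst-case value is $1+\Theta(K^{-2/k})$, with absolute constants, for every $k\ge2$. At $K=2^k$, optimal column selection gives only the ratio $k+1$.

The main step is a robust form of the fact that a $k$-dimensional subspace contains at most $2^k$ vertices of the cube. For every such subspace we find at most $2^k$ vertices such that *every* vertex is as close to one of them as it is to the subspace, up to an absolute constant factor.

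**Keywords:** Singular Value Decomposition, $k$-means clustering, 0-1 matrices, Boolean cube

## 1. Introduction

Drineas et al. (2004) study two ways of summarizing the rows of an $m\times n$ matrix $A$. The Discrete Clustering Problem (DCP) asks for $K$ centers that minimize the sum of squared distances from the rows to their nearest centers. The Continuous Clustering Problem (CCP) replaces the centers by a subspace of dimension $k$, and is solved by the Singular Value Decomposition (SVD). We denote the optimal values by $\mathrm{DCP}_K(A)$ and $\mathrm{CCP}_k(A)=\|A-A_k\|_F^2$, where $A_k$ is a best rank $k$ approximation to $A$.

Their 2-approximation algorithm rests on the inequality $\mathrm{CCP}_k\le \mathrm{DCP}_k$. They also propose the top $k$ singular vectors as a clustering of a graph in their own right, with overlapping clusters and real "intensities" of membership. This suggests a converse question. *If a graph has a good generalized clustering, must it have a comparably good discrete one, and with how many clusters?*

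For general data it need not: $K+1$ distinct points on a line through the origin have $\mathrm{CCP}_1=0<\mathrm{DCP}_K$. For graphs we give an answer that is tight up to absolute constants.

### 1.1. *The gap of the relaxation*

Let $\mathrm{gap}(k,K)$ be the least $\gamma$ such that $\mathrm{DCP}_K(A)\le\gamma\,\mathrm{CCP}_k(A)$ for all 0-1 matrices $A$, of all sizes. Padding with zero rows and columns preserves $\mathrm{CCP}_k$ and cannot lower $\mathrm{DCP}_K$. Restricting to adjacency matrices of directed graphs therefore gives the same value.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for all $k\geq 2$. If $K<2^k$, then $\mathrm{gap}(k,K)=\infty$. If $K\ge2^k$, then*
$$1+\tfrac1{16}K^{-2/k}\ \le\ \mathrm{gap}(k,K)\ \le\ 1+CK^{-2/k}.$$

The best bound that we can extract from earlier work comes from column selection. For $c\ge k$, some $c$ columns of $A$ span an approximation with squared error at most $\frac{c+1}{c+1-k}\mathrm{CCP}_k(A)$ (Deshpande et al., 2006, for $c=k$; Guruswami & Sinop, 2012). Group the rows by their entries in these columns. The indicator vectors of the groups span a space containing the columns, so
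$$\mathrm{gap}(k,2^c)\le\frac{c+1}{c+1-k}.$$
This gives ratio $k+1$ with $2^k$ clusters, and it needs about $2^{k/\epsilon}$ clusters for ratio $1+\epsilon$. Theorem 1 replaces $k+1$ by a constant and $2^{k/\epsilon}$ by $(\Theta(1)/\epsilon)^{k/2}$.

### 1.2. *Vertices of the cube near a subspace*

In Section 3 we derive Theorem 1 from the following statement, which is our main contribution. Throughout, $|u|$ is the Euclidean length of $u$.

**Theorem 2.** *There is an absolute constant $R$ with the following property. Let $V\subseteq\mathbb R^n$ be a subspace of dimension $k$, and let $d(x)=\mathbf{dist}(x,V)$. If $X\subseteq\{0,1\}^n$ satisfies*
$$|x-y|>R\max\{d(x),d(y)\}\quad\text{for all distinct }x,y\in X, \tag{1}$$
*then $|X|\le2^k$. Consequently, there is a set $\mathcal B\subseteq\{0,1\}^n$ with $|\mathcal B|\le 2^k$ and*
$$\mathbf{dist}(x,\mathcal B)\le R\,d(x)\quad\text{for every }x\in\{0,1\}^n. \tag{2}$$

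To obtain $\mathcal B$, scan the vertices in order of increasing $d(x)$, and keep $x$ if no vertex kept so far is within $R\,d(x)$ of it.

The case $X\subseteq V$ is the classical bound (Odlyzko, 1988). The theorem keeps that bound exactly, although the points may lie at many different distances from $V$ and $R$ does not grow with $k$. In graph terms, adding or removing at most $R^2\|A-A_k\|_F^2$ edges (loops allowed) leaves at most $2^k$ distinct out-neighborhoods.

The proof is in Section 4. We first pass to a weighted set of coordinates that all have large leverage. A packing argument then shows that very few points of $X$ are far from $V$. Finally, if the other points number nearly $2^k$, we show that $V$ is close to a sum of $k$ lines with disjoint supports. In that case a pigeonhole argument applies.

## 2. Linear algebra background

Fix $V$, and write $\hat x$ for the orthogonal projection of $x$ onto $V$. A *weighting* is a vector $w\in\mathbb R^n_{\ge0}$. Put
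$$\|u\|_w^2=\sum_j w_ju_j^2,\qquad d_w(u)=\min_{v\in V}\|u-v\|_w .$$
To *delete* a coordinate is to set its weight to zero. Unless we say otherwise, the coordinates of a weighting are those in its support.

Let $P$ be the orthogonal projection of $\mathbb R^{\operatorname{supp}w}$ onto $\{(\sqrt{w_j}v_j)_j:v\in V\}$, and let $Q=I-P$. Their diagonal entries are $p_j$ (the leverage of $j$) and $q_j=1-p_j$. Then
$$d_w(u)=|Q(\sqrt{w_j}u_j)_j|,\qquad d_w(e_j)^2=q_jw_j,\qquad |\operatorname{supp}w|\le k+\sum_jq_j,$$
and $\sum_jq_j$ is an integer. We use four elementary facts.

**(a)** Lowering weights cannot increase $d_w$. So if the weights on $J$ are unchanged, the principal submatrix $Q_{JJ}$ cannot increase in the semidefinite order.

**(b)** If $w'$ is obtained by deleting $j$, then $d_{w'}(u)=\min_t d_w(u+te_j)$. Hence $d_w(u)^2=d_{w'}(u)^2+q_jw_j(u_j-\ell)^2$, where $\ell$ depends only on the other coordinates of $u$.

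**(c)** If $w'$ is obtained by deleting a set $J$ with $Q_{JJ}\succeq\alpha I$, then $\|v\|_{w'}^2\ge\alpha\|v\|_w^2$ on $V$. This holds because $\|P_{JJ}\|_2\le1-\alpha$.

**(d)** If the weights on $J$ are halved or deleted, then each $q_j$ with $j\notin J$ drops by at least $\frac12\sum_{i\in J}Q_{ij}^2$. To see this, reuse the minimizer in $d_w(e_j)$, whose scaled residual is $\sqrt{w_j}Qe_j$.

We also need three published results. The first two are Corollary 1.5 and Theorem 6.1 of Marcus, Spielman, and Srivastava (2015).

*Partition.* If $\sum_i u_iu_i^T=I$ and $|u_i|^2\le\alpha$ for all $i$, then the vectors can be split into two parts, each with $\|\sum u_iu_i^T\|_2\le(1/\sqrt2+\sqrt\alpha)^2$.

*Paving.* The indices of a symmetric matrix $T$ with zero diagonal can be split into classes $J$ with $\|T_{JJ}\|_2\le\epsilon\|T\|_2$, where the number of classes depends only on $\epsilon$. We apply this to the off-diagonal part of a matrix $0\preceq G\preceq I$ whose diagonal entries are at least $\alpha$. It gives at most $\chi(\alpha)$ classes, each with $G_{JJ}\succeq(\alpha/2)I$, where $\chi(\alpha)$ depends only on $\alpha$.

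*Brascamp–Lieb inequality* (Ball, 1989, in Gaussian form). Suppose that unit vectors $\theta_j$ in a Euclidean space and numbers $c_j>0$ satisfy $\sum_jc_j\theta_j\theta_j^T=I$. For a standard Gaussian vector $g$ and measurable $f_j\ge0$,
$$\mathbf E\prod_jf_j(\langle\theta_j,g\rangle)^{c_j}\le\prod_j\big(\mathbf Ef_j(\langle\theta_j,g\rangle)\big)^{c_j}.$$

## 3. Discrete clusterings from the SVD

Here we prove Theorem 1, assuming Theorem 2.

### 3.1. *The upper bound*

We may assume $n\ge k$. Let $V$ be spanned by the top $k$ right singular vectors of $A$, take $\mathcal B$ from (2), and put $\epsilon=48K^{-1/k}$. We construct at most $K$ centers in $V$ such that, for all $x\in\{0,1\}^n$ and $b\in\mathcal B$, some center is within $\epsilon|x-b|$ of $\hat x$. By (2) and Pythagoras, each row $x$ then costs at most $(1+\epsilon^2R^2)d(x)^2$. This gives the upper bound with $C=(48R)^2$.

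If $\epsilon>1$, the points $\hat b$ suffice. Otherwise fix $b\in\mathcal B$ and consider the nonempty shells
$$S_s=\{x-b:\ x\in\{0,1\}^n,\ 4^s\le|x-b|^2<4^{s+1}\},\qquad s=0,1,\dots$$
Choose $u_s\in S_s$ with the longest projection onto $V$, and put $\tau_s=|\hat u_s|/2^s\le2$.

The vectors $u_s$ have entries in $\{0,\pm1\}$, so $|\langle u_s,u_t\rangle|\le\min\{|u_s|^2,|u_t|^2\}$. The Gram matrix of the vectors $u_s/2^s$ therefore has entries bounded by $4\cdot2^{-|s-t|}$, and its norm is at most 12. It follows that
$$\sum_s\tau_s^2\le12k .$$

Take $\hat b$ as a center. It serves $x=b$ and all shells with $\tau_s\le\epsilon$. For each other shell, add an $\epsilon2^s$-net of the ball of radius $\tau_s2^s$ about $\hat b$ in $V$. Since $k\ge2$, this net needs at most $(3\tau_s/\epsilon)^k\le(6/\epsilon)^k\tau_s^2/4$ points. The total number of centers is at most
$$2^k\big(1+3k(6/\epsilon)^k\big)\le(48/\epsilon)^k=K.\qquad\square$$

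All these centers lie in $V$. The bound is therefore attained by the algorithm of Drineas et al. (2004), run with $K$ centers: project the rows onto $V$ and solve DCP there exactly. For fixed $k$ and $K$ this takes polynomial time.

### 3.2. *The lower bound*

If $K<2^k$, the matrix whose rows are the points of $\{0,1\}^k$ has $\mathrm{CCP}_k=0<\mathrm{DCP}_K$.

For $K\ge2^k$, split $n$ coordinates into $k$ equal blocks. Pick $\theta$ uniformly in $[0,1]^k$, and let $y\in\mathbb R^n$ equal $\theta_l$ on block $l$. Given $\theta$, let $x$ have independent 0-1 entries with mean $y$. All probabilities in the law of $x$ are rational, so it is the law of a random row of some $m\times n$ matrix $A$. The vectors $y$ lie in a $k$-dimensional subspace, so
$$\mathrm{CCP}_k(A)/m\le\mathbf E|x-y|^2=n/6.$$

Take $K$ optimal centers $b$, which we may assume lie in $[0,1]^n$. Then
$$\min_b|x-b|^2\ge|x-y|^2+\min_b|y-b|^2-2\max_b|\langle x-y,y-b\rangle| .$$
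Each inner product has second moment at most $n/4$, so the subtracted term has expectation at most $\sqrt{Kn}$. Also $|y-b|^2\ge(n/k)|\theta-\bar b|^2$, where $\bar b$ is the vector of block averages of $b$.

A ball of radius $r$ in $\mathbb R^k$ has volume at most $(2\pi er^2/k)^{k/2}$. For $r^2=kK^{-2/k}/(8\pi e)$, the balls about the $K$ points $\bar b$ have total volume at most $2^{-k}\le1/4$. Hence
$$\frac{\mathrm{DCP}_K(A)}m\ge\frac n6+\frac{3nK^{-2/k}}{32\pi e}-\sqrt{Kn}.$$
Let $n\to\infty$ and use $18/(32\pi e)>1/16$. $\square$

## 4. Separated vertices near a subspace

### 4.1. *Counting at one scale*

Put $\delta=10^{-4}$ and $p_0=\delta/4$. Call a weighting *balanced* if $p_j\ge p_0$ on its support. We use three lemmas, which are proved in the Appendix.

**Lemma 1.** *Let $k\ge1$ and $c_1,\dots,c_n\ge0$. There is a balanced weighting $w$ with $\sum_jw_jc_j\le\sum_{j=1}^nc_j$ and $\frac12|v|^2\le\|v\|_w^2\le2|v|^2$ on $V$.*

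**Lemma 2.** *Let $w$ be any weighting, let $r\ge0$ and $\beta>0$, and let $N$ be the number of $x\in\{0,1\}^{\operatorname{supp}w}$ with $d_w(x)^2\le r$. Let $q_-$ be the sum of the $q_j$ with $\beta w_j<2/\delta$, and let $q_+$ be the sum of the others.*

*(i) If all $q_j\le\delta$, then $N\le2^ke^{\beta r}\,2^{q_-}25^{-q_+}$.*

*(ii) In general,*
$$N\le2^k\exp\Big(\beta r+q_-+\sum_{j:\ q_j>\delta,\ w_j\le4r/\delta}e^{-\beta\delta w_j/4}\Big).$$

**Lemma 3.** *There is an absolute constant $\kappa\in(0,1)$, and for each $\eta\in(0,\delta]$ a number $\Lambda(\eta)\ge1$, with the following property. Let $w$ be balanced, let $\omega>0$, and let $\nu(\omega)$ be the number of coordinates with $0<w_j\le\omega$. Then there is a weighting $w'\le w$ such that:*

*(i) $\|v\|_w\le\Lambda(\eta)\|v\|_{w'}$ on $V$;*

*(ii) at least $\kappa\nu(\omega)$ coordinates have $0<w_j'\le2\omega$ and $q'_j\le\eta$;*

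*(iii) every coordinate with $0<w'_j<w_j$ has $w'_j>\omega$ and $q'_j\le\delta$.*

Flipping one of the coordinates in (ii) changes the distance to $V$ very little. This allows a sphere-packing argument among the vertices near $V$, whose gain outweighs the exponential factor in Lemma 2.

**Lemma 4.** *There is an absolute constant $c>0$ with the following property. Let $w$ be balanced, let $i\ge1/c$, and suppose that some $i$ coordinates of its support have total weight at most $2\Delta$. Let $Y\subseteq\{0,1\}^n$ satisfy $d_w(x)^2\le c\Delta$ for all $x\in Y$, and $\|x-y\|_w^2\ge\Delta$ for all distinct $x,y\in Y$. Then $|Y|\le2^{k+1}e^{-ci}$.*

**Proof:** *Constants.* Choose $M$ so large that, with $\theta=20/(\kappa M)$,
$$36\theta\sqrt M\le\tfrac1{10},\qquad144\theta\le\delta,\qquad\sqrt M\ge2/\delta,\qquad Me^{1-\delta\sqrt M/4}\le\tfrac1{10}.$$
Put $\eta=1/(30M)\le\theta$ and $\Lambda=\Lambda(\eta)$. Choose $\epsilon>0$ with $(eM+12)\epsilon<1/(4\Lambda^2)$, and set
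$$c=\min\Big\{\frac\epsilon{20},\ \theta\epsilon,\ \frac1{16(\Lambda+1)^2}\Big\},\qquad D=\epsilon\Delta .$$

*Choosing a scale.* At least $i/2$ coordinates have weight at most $4\Delta/i\le D$. Define $\lambda>0$ and $s$ by
$$\sum_{j:\ 0<w_j\le D}e^{-w_j/\lambda}=Ms,\qquad s=D/\lambda. \tag{3}$$
This is possible because $\lambda$ times the sum increases continuously from $0$ to $\infty$. If $\lambda\ge4\Delta/i$, then $MD\ge2\Delta/e$, contrary to the choice of $\epsilon$. Hence $s>\epsilon i/4\ge5$.

By (3), $Ms\le\sum_{h=1}^{\lceil s\rceil}\nu(h\lambda)e^{1-h}$. Since $\sum_{h\ge1}e^{1-h/2}<5$, some integer $1\le h\le\lceil s\rceil$ has $\nu(h\lambda)\ge Mse^{h/2}/5$. Put $\omega=h\lambda$ and $T=\lceil s/h\rceil$. Then
$$T\le2s,\qquad Th\ge s,\qquad T\omega\le3D .$$

Apply Lemma 3 with this $\omega$, and let $\Gamma$ be the set of coordinates in its part (ii). Then $|\Gamma|/T\ge2e^{h/2}/\theta$. So $\Gamma$ contains $T$ disjoint groups of a common size $g\ge e^{h/2}/\theta$.

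Obtain $w''$ from $w'$ by deleting all coordinates outside $\Gamma$ with $w_j<\lambda$. By (3), at most $eMs$ coordinates have $0<w_j<\lambda$, and their total weight is at most $eMD$.

*Separation survives.* Let $u=x-y$ for distinct $x,y\in Y$. Applying Lemma 3(i) to the point of $V$ nearest to $u$ in $\|\cdot\|_w$ gives
$$\|u\|_w\le\Lambda\|u\|_{w'}+(\Lambda+1)d_w(u)\le\Lambda\|u\|_{w'}+\tfrac12\sqrt\Delta .$$
Therefore
$$\|u\|^2_{w''}\ge\frac\Delta{4\Lambda^2}-eMD>12D\ge4T\omega. \tag{4}$$

*Packing.* From each $x\in Y$ form $g^T$ vertices $x+\xi$ by flipping one coordinate in every group. Two such perturbations together involve weight at most $4T\omega$. By (4), all $|Y|g^T$ vertices are distinct on $\operatorname{supp}w''$.

Fix $x$ and choose the flips independently and uniformly. The vector $\mathbf E\xi$ has $Tg$ nonzero entries, each equal to $\pm1/g$. Since $d_{w''}^2$ is a positive semidefinite quadratic form, independence gives
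$$\mathbf E\,d_{w''}(\xi)^2\le\|\mathbf E\xi\|_{w''}^2+T\max_{j\in\Gamma}q_j''w_j''\le2T\omega\Big(\frac1g+\eta\Big)\le12\theta D .$$
Also $d_{w''}(x)^2\le\theta D$. By Markov's inequality and the triangle inequality, at least half of the vertices $x+\xi$ have $d_{w''}^2\le r:=36\theta D$.

*Counting.* Apply Lemma 2(ii) to $w''$, with this $r$ and $\beta=\sqrt M/\lambda$. Each of the three terms in the exponent is at most $s/10$:

- The first is $\beta r=36\theta\sqrt M\,s$.
- A coordinate counted in $q_-$ has $w_j''<\lambda\le\omega$. By Lemma 3(iii) its weight was not lowered, and since it was not deleted it lies in $\Gamma$. Hence $q_-\le\eta eMs=es/30$.
- A coordinate in the last sum has $q_j''>\delta$, so it is outside $\Gamma$ and its weight was not lowered. Hence $\lambda\le w_j=w_j''\le4r/\delta\le D$. By (3), the sum is at most $e^{1-\delta\sqrt M/4}Ms$.

Thus $\frac12|Y|g^T\le2^ke^{3s/10}$. Since $g^T\ge e^{s/2}$, we obtain $|Y|\le2^{k+1}e^{-s/5}\le2^{k+1}e^{-ci}$. $\square$

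### 4.2. *Proof of Theorem 2*

Two more elementary lemmas are needed. They are also proved in the Appendix.

**Lemma 5.** *Let $a\in\mathbb R^k$, and let $\sigma>0$ be its length after one entry of largest absolute value is removed. Let $b$ be uniform in $\{0,1\}^k$. Then $\langle a,b\rangle$ avoids any two given intervals of length at most $\sigma/4$ with probability at least $9/1024$.*

**Lemma 6.** *For every $a\in\mathbb R^J$, the cube $\{0,1\}^J$ has a 2-coloring in which any $x,y$ of the same color satisfy $\mathbf{dist}(x-y,\mathbb Ra)\ge|x-y|/10$.*

The case $k=0$ of the theorem follows from the triangle inequality. Let $k\ge1$, and suppose that $X$ satisfies (1) and $|X|>2^k$. We derive a contradiction when $R$ is a large enough absolute constant.

**Step 1: balancing.** Write $z(x)=\hat x-x$. Apply Lemma 1 with
$$c_j=\sum_{x\in X,\ d(x)>0}z_j(x)^2/d(x)^2,$$
so that $\sum_jc_j\le|X|$. Put $\rho(x)=100\,d(x)$. By Markov's inequality, the set $X'$ of $x\in X$ with $\|z(x)\|_w\le\rho(x)$ has more than $(1-10^{-4})2^k$ elements.

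For distinct $x,y\in X'$ and $d=\max\{d(x),d(y)\}$, we have
$$\|x-y\|_w\ge\|\hat x-\hat y\|_w-200d\ge(|x-y|-2d)/\sqrt2-200d.$$
For $R\ge1000$ this gives
$$\|x-y\|_w>R_1\max\{\rho(x),\rho(y)\},\qquad R_1=R/200. \tag{5}$$

**Step 2: few points are far from $V$.** Let $W_i$ be the sum of the $i$ smallest positive weights, with $W_0=0$. Say that $x\in X'$ has *level* $i$ if
$$W_{i-1}\le R_1^2\rho(x)^2<W_i.$$
Since $|X'|\ge2$, inequality (5) shows that every point has a level.

Two points of level $i$ have $\|x-y\|_w^2>W_{i-1}$. They must therefore differ in a coordinate of weight at least $W_i-W_{i-1}$. These two bounds give $\|x-y\|_w^2\ge W_i/2$. If $R_1^2\ge2/c$, Lemma 4 applies with $\Delta=W_i/2$ to each level $i\ge1/c$.

Fix an absolute integer $i_0\ge1/c$ with $\sum_{i>i_0}2e^{-ci}\le10^{-4}$. The set $X_0$ of points of level at most $i_0$ then satisfies
$$|X_0|\ge(1-2\cdot10^{-4})2^k. \tag{6}$$
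Call the $i_0$ lightest coordinates of the support *light* (all of them, if there are fewer), and call the others *heavy*. Then
$$w_j>R_1^2\rho(x)^2/i_0\quad\text{for all heavy }j\text{ and all }x\in X_0. \tag{7}$$

**Step 3: reduction to $k$ coordinates.** Put $\delta_1=\min\{\delta,1/(2i_0)\}$. As long as some coordinate has $q_j>\delta_1$, delete one such coordinate and recompute $Q$. Let $w^*$ be the final weighting and $S$ its support. We claim that distinct $x,y\in X_0$ satisfy
$$\|x-y\|_{w^*}>R_2\max\{\rho(x),\rho(y)\},\qquad R_2=\frac{R_1}{\sqrt{i_0}\,(1+\delta_1^{-1/2})^{i_0+1}}-2. \tag{8}$$
Note that $R_2\to\infty$ as $R\to\infty$.

Let $u=x-y$ and $\rho=\max\{\rho(x),\rho(y)\}$. Deleting a coordinate with $u_j=0$ does not affect the weighted length of $u$. Suppose that $u_j\neq0$ and that deleting $j$ changes $w^-$ to $w^+$. Then
$$\sqrt{\delta_1w_j}\le d_{w^-}(u_je_j)\le d_{w^-}(u)+\|u\|_{w^+}\le2\rho+\|u\|_{w^+},$$
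and so
$$\|u\|_{w^-}+2\rho\le(1+\delta_1^{-1/2})(\|u\|_{w^+}+2\rho).$$

Consider the last stage at which a heavy coordinate with $u_j\ne0$ is present, or the initial stage if there never is one. By (7) or (5), the weighted length of $u$ at that stage exceeds $R_1\rho/\sqrt{i_0}$. At most $i_0+1$ later deletions have $u_j\ne0$. This proves (8). In particular, the points of $X_0$ are distinct on $S$.

Suppose that $Q\ne0$ for $w^*$, so that $\sum_jq_j\ge1$. The light coordinates contribute at most $1/2$ to this sum, so heavy coordinates exist. Let $\bar w$ be the least heavy weight. Apply Lemma 2(i) to $w^*$ with $\beta=2/(\delta\bar w)$ and $r=i_0\bar w/R_1^2$. By (7) it counts every point of $X_0$. Since $q_-\le1/2\le q_+$, we get
$$|X_0|\le2^k\,e^{2i_0/(\delta R_1^2)}\sqrt2/5<2^{k-1}$$
for large $R$. This contradicts (6).

Hence $Q=0$, which means that restriction to $S$ maps $V$ onto $\mathbb R^S$. It is also injective, by Lemma 1 and fact (c). Thus $|S|=k$, and there are coefficients $a_{jl}$ with
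$$v_j=\sum_{l\in S}a_{jl}v_l\qquad(v\in V,\ 1\le j\le n). \tag{9}$$

**Step 4: $V$ is close to a sum of lines.** In this step $j$ ranges over all $n$ coordinates. For each $j$ choose $l(j)\in S$ maximizing $|a_{jl}|$. Put $a_j=a_{j,l(j)}$ and $\sigma_j^2=\sum_{l\ne l(j)}a_{jl}^2$. We show that the $\sigma_j$ are small.

Let $l_0$ be a coordinate of least weight in $S$, and put $\omega=w_{l_0}$. Let $X_1$ consist of the $x\in X_0$ whose pattern on $S$, after flipping $l_0$, is again the pattern of a point of $X_0$. By (6), $X_1$ occupies at least a $1-4\cdot10^{-4}$ fraction of $\{0,1\}^S$. By (8), $\rho(x)<\sqrt\omega/R_2$ on $X_1$. Define $\zeta_j\ge0$ by $\zeta_j^2=2^{-k}\sum_{x\in X_1}z_j(x)^2$. Then
$$|\zeta|,\ \|\zeta\|_w\le\sqrt\omega/R_2 . \tag{10}$$

Apply (9) to $\hat x=x+z$ for $x\in X_1$. Since $\sum_{l\in S}z_l^2\le\|z\|_w^2/\omega\le R_2^{-2}$, we obtain
$$\Big|\sum_{l\in S}a_{jl}x_l-x_j\Big|\le|z_j|+|a_j||z_{l(j)}|+\sigma_j/R_2 .$$
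Fix $j$, and apply Markov's inequality to $z_j^2$ and $z_{l(j)}^2$. For all but a $6\cdot10^{-4}$ fraction of $b\in\{0,1\}^S$, the sum $\sum_la_{jl}b_l$ then lies within
$$100(\zeta_j+|a_j|\zeta_{l(j)})+\sigma_j/R_2$$
of $\{0,1\}$. By Lemma 5, this radius is at least $\sigma_j/8$. For $R_2\ge16$ it follows that $\sigma_j\le1600(\zeta_j+|a_j|\zeta_{l(j)})$.

Put $t=1600\,\zeta/\sqrt\omega$ and $\epsilon_1=1600/R_2$. By (10), $|t|$ and $\|t\|_w$ are at most $\epsilon_1$. By (9) and the Cauchy–Schwarz inequality,
$$|v_j-a_jv_{l(j)}|\le(t_j+|a_j|t_{l(j)})\,\|v\|_w\qquad(v\in V). \tag{11}$$

The blocks $J_l=\{j:l(j)=l\}$, $l\in S$, partition the coordinates. We next bound $H_l=\sum_{j\in J_l}a_j^2$. Since $w$ is balanced, some $v\in V$ has $\|v\|_w=1$ and $|v_l|\ge\sqrt{p_0/w_l}$. For large $R$ we have $t_l\le\epsilon_1/\sqrt{w_l}\le|v_l|/2$. Then (11) gives $|a_j||v_l|/2\le|v_j|+t_j$ on $J_l$. Hence
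$$\sqrt{H_l}\,|v_l|/2\le|v|+|t|\le2,\qquad\text{so}\qquad H_l\le16w_l/p_0 .$$

Let $U$ be the span of the restrictions of $(a_j)_j$ to the $k$ blocks. Taking Euclidean norms in (11) gives, for all $v\in V$ and large $R$,
$$\mathbf{dist}(v,U)\le\Big(|t|+\Big(\sum_{l\in S}H_lt_l^2\Big)^{1/2}\Big)\|v\|_w\le\Big(1+\frac4{\sqrt{p_0}}\Big)\epsilon_1\sqrt2\,|v|\le\frac{|v|}{20}. \tag{12}$$

**Step 5: pigeonhole.** Color the cube on each of the $k$ blocks by Lemma 6. Since $|X|>2^k$, two distinct points $x,y$ of the original set $X$ receive the same color on every block. Put $u=x-y$. Summing squared distances over the blocks gives $\mathbf{dist}(u,U)\ge|u|/10$. On the other hand, (1) and (12) give
$$\mathbf{dist}(u,U)\le d(u)+\mathbf{dist}(\hat u,U)\le\Big(\frac2R+\frac1{20}\Big)|u|<\frac{|u|}{10}.$$
This contradiction proves the theorem. $\square$

## 5. Related work and conclusions

The 2-approximation of Drineas et al. (2004) has been sharpened by keeping more singular vectors. Cohen et al. (2015) show that $\lceil K/\epsilon\rceil$ of them preserve $K$-means within a factor $1+\epsilon$. Such results compare the discrete problem with a projected discrete problem, and do not bound its value by that of the relaxation. Work on low-rank approximation of binary matrices (Dan et al., 2015; Fomin et al., 2018; Ban et al., 2019) also meets clusterings with $2^k$ centers, but its benchmark is the best *binary* factorization. Ours is the best real one.

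The exact intersections of a subspace with the cube have been studied beyond Odlyzko's bound by Melo and Winter (2017) and by Groenland and Johnston (2018).

Several ingredients of our proof are borrowed. The repeated halving in Lemma 1 follows Nitzan, Olevskii, and Ulanovskii (2016) and Friedland and Youssef (2016); we only add the costs. Lemma 2(i) combines characteristic functions with the Brascamp–Lieb inequality, in the manner of Ball (1989) and Rudelson and Vershynin (2015). The packing in Lemma 4 adapts the Hamming bound for codes. Step 4 is in the spirit of Friedgut, Kalai, and Naor (2002), who show that a nearly linear Boolean function nearly depends on one variable.

Three questions remain. Our constant $R$ is enormous, and we do not know its true size. For $k=1$, Theorem 2 bounds the gap for all $K\ge2$, but we have not determined its rate of decay. Finally, our upper bounds hold for undirected graphs, but symmetry may allow fewer clusters there.

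## Appendix

**Proof of Lemma 1:** Let $f_1,\dots,f_n\in\mathbb R^k$ be the rows of a matrix whose columns form an orthonormal basis of $V$. Discard the zero rows, and choose $0<\alpha\le\min\{\delta,\min_j|f_j|^2\}$. Split each $f_j$ into $N_j=\lceil|f_j|^2/\alpha\rceil$ copies of weight $1/N_j$. A copy of weight $\mu$ stands for the vector $\sqrt\mu f_j$ and costs $\mu c_j$. All these vectors have squared length in $[\alpha/2,\alpha]$, and the sum $G$ of their outer products is $I$.

While $\alpha\le\delta$, apply the partition theorem to the current vectors multiplied by $G^{-1/2}$. Keep the cheaper part, double its weights, and double $\alpha$. The total cost does not increase.

If $G\succeq I/2$, each part has sum at most $(\frac12+2\sqrt\alpha+2\alpha)G$. The two parts add up to $G$, so the new sum lies between $(1-5\sqrt\alpha)G$ and $(1+5\sqrt\alpha)G$. Over all rounds the numbers $5\sqrt\alpha$ add up to less than $0.18$. By induction, $I/2\preceq G\preceq2I$ throughout.

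At the end $\alpha>\delta$. Let $w_j$ be the total weight of the surviving copies of $f_j$. If $w_j>0$, then $p_j=w_jf_j^TG^{-1}f_j\ge\alpha/4>p_0$. $\square$

**Proof of Lemma 2:** Let $Z_w$ be the sum of $e^{-\beta d_w(x)^2}$ over the points counted by $N$. Then $N\le e^{\beta r}Z_w$.

(i) If $Q=0$ the claim is immediate. Otherwise let $g$ be a standard Gaussian vector in the range of $Q$, so that
$$e^{-\beta d_w(x)^2}=\mathbf E\exp\Big(\mathrm i\sum_j\sqrt{2\beta w_j}\,x_jg_j\Big).$$
For $q_j>0$, the unit vectors $\theta_j=Qe_j/\sqrt{q_j}$ satisfy $\sum_jq_j\theta_j\theta_j^T=Q$ and $g_j=\sqrt{q_j}\langle\theta_j,g\rangle$. Sum over the whole cube and apply the Brascamp–Lieb inequality:
$$Z_w\le2^{|\operatorname{supp}w|}\,\mathbf E\prod_j\big|\cos\big(\sqrt{\beta w_j/2}\,g_j\big)\big|\le2^k\prod_{q_j>0}(2I_j)^{q_j}.$$
Here $I_j=\mathbf E|\cos(s_j\gamma)|^{1/q_j}\le1$, where $s_j^2=\beta w_jq_j/2$ and $\gamma$ is standard normal.

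Let $\varphi$ be the centered normal density of variance $s_j^2+q_j$. Since $\cos u\le e^{-u^2/2}$ for $|u|\le\pi/2$,
$$I_j\le\sum_{l\in\mathbb Z}\mathbf E\,e^{-(s_j\gamma-\pi l)^2/(2q_j)}=\sqrt{2\pi q_j}\sum_{l\in\mathbb Z}\varphi(\pi l)\le\sqrt{2\pi q_j}\Big(\varphi(0)+\frac1\pi\Big)\le\sqrt{\frac2{\beta w_j}}+\sqrt{q_j}.$$
This is at most $1/50$ when $\beta w_j\ge2/\delta$, which proves (i).

(ii) Delete coordinates with $q_j>\delta$, one at a time, until none remains. Consider one deletion, from $w$ to $w'$, and fix the other coordinates of $x$. By fact (b), both values of $x_j$ have $d_w^2\ge d_{w'}^2$, and one of them has $d_w^2\ge d_{w'}^2+\delta w_j/4$. That value is not counted at all if $w_j>4r/\delta$. Hence $Z_w\le(1+e^{-\beta\delta w_j/4})Z_{w'}$ always, and $Z_w\le Z_{w'}$ if $w_j>4r/\delta$.

By fact (a), every deleted coordinate had $q_j>\delta$ at the start, and $q_-$ does not increase. Now apply the bound on $Z$ from (i) to the final weighting. $\square$

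**Proof of Lemma 3:** By paving, the coordinates of weight at most $\omega$ contain a set $L$ with $|L|\ge\nu(\omega)/\chi(p_0)$ and $P_{LL}\succeq(p_0/2)I$. Put $\kappa=1/(2\chi(p_0))$ and $\mu=p_0\eta/12$. We lower weights in rounds and never change those on $L$. By fact (a), $Q_{LL}\preceq(1-p_0/2)I$ at all times.

Call a coordinate *free* if its current weight is in $(0,2\omega]$ and $q_j\le\eta$. Stop when at least $|L|/2$ coordinates are free, which gives (ii). Before that, $\mathbf{Tr}\,Q_{LL}\ge\eta|L|/2$. For $i\notin L$ define the mass $m_i=\sum_{j\in L}Q_{ij}^2\le q_i$. Since $Q^2=Q$,
$$\sum_{i\notin L}m_i=\mathbf{Tr}\big(Q_{LL}(I-Q_{LL})\big)\ge\frac{p_0}2\,\mathbf{Tr}\,Q_{LL}\ge3\mu|L| .$$
Coordinates with $q_i\le\mu$ and weight at most $2\omega$ are free, so their total mass is at most $\mu|L|$. One of the following two steps is therefore available.

1. The coordinates outside $L$ with $q_i\le\mu$ and weight above $2\omega$ have mass at least $\mu|L|$. Halve their weights.
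2. The coordinates outside $L$ with $q_i>\mu$ have mass at least $\mu|L|$. By paving, they contain a set $J$ of mass at least $\mu|L|/\chi(\mu)$ with $Q_{JJ}\succeq(\mu/2)I$. Delete $J$.

By fact (d), each round lowers $\mathbf{Tr}\,Q_{LL}$ by at least $\mu|L|/(2\chi(\mu))$. So there are at most $2\chi(\mu)/\mu$ rounds. By fact (c), each round multiplies squared weighted lengths on $V$ by at least $\mu/2$. This proves (i).

Just after its last halving, a coordinate has weight above $\omega$. It also has $q_i\le2\mu\le\delta$, because $q_iw_i=d_w(e_i)^2$ cannot increase. By fact (a), $q_i$ does not increase afterwards. This proves (iii). $\square$

**Proof of Lemma 5:** Sort the entries of $a$ by absolute value and deal them alternately into two parts. Each part has length at least $\sigma/\sqrt2$. Write $\langle a,b\rangle=\xi_1+\xi_2$ accordingly, and let $\xi_1',\xi_2'$ be independent copies.

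Each difference $Z=\xi_i-\xi_i'$ has $\mathbf EZ^2\ge\sigma^2/4$ and $\mathbf EZ^4\le3(\mathbf EZ^2)^2$. By the Paley–Zygmund inequality, $\mathbf{Pr}(|Z|>\sigma/4)\ge3/16$. So with probability at least $9/256$, both differences exceed $\sigma/4$ in absolute value.

In that event, three of the four sums $\xi_1+\xi_2$, $\xi_1'+\xi_2$, $\xi_1+\xi_2'$, $\xi_1'+\xi_2'$ are pairwise more than $\sigma/4$ apart, and one of them avoids both intervals. Each sum has the law of $\langle a,b\rangle$, so a union bound finishes the proof. $\square$

**Proof of Lemma 6:** Call $u\in\{0,\pm1\}^J$ *aligned* if $\mathbf{dist}(u,\mathbb Ra)<|u|/10$. If no vector is aligned, use one color. Otherwise fix an aligned $u_0$, and color $x$ according to whether $\langle u_0,x-\frac12\mathbf 1\rangle>0$. These inner products lie in $[-|u_0|^2/2,|u_0|^2/2]$. So if $x,y$ have the same color, then $u=x-y$ satisfies $|\langle u,u_0\rangle|\le|u_0|^2/2$.

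Suppose that this $u$ is aligned. Then $|\langle u,u_0\rangle|>0.98\,|u||u_0|$, because $\cos(2\arcsin0.1)=0.98$. Since also $|\langle u,u_0\rangle|\le|u|^2$, we get $|u|>0.98\,|u_0|$. Hence $|\langle u,u_0\rangle|>0.96\,|u_0|^2$, a contradiction. $\square$
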